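# On the Variance Reduction Needed for Whole-Path Adaptivity of Oblivious Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCSG method of Lei and Jordan adapts to unknown strong convexity. On a very large data set, only about $\sqrt T$ of its first $T$ gradient calls go to components it has already seen. We determine how far this number can be reduced. We consider averages of $n\ge 20T^3$ smooth convex functions and *oblivious* methods, which combine past gradients linearly with data-independent coefficients. A method is judged by its *path error*, the total expected suboptimality of the points it queries. Suppose this is $O(\sqrt T D)$ on all problems and, for every $\kappa$, at most $K\kappa D$ on problems with quadratic growth and condition number $\kappa$. Here $K\ge1$, and $D$ measures the initial distance and the noise at the optimum. We prove that the expected number $\rho$ of repeated calls satisfies $K(K+\rho)=\Omega(\sqrt T)$. Conversely, SCSG with an outer momentum loop attains these guarantees, up to absolute constants, with $\rho=O(\sqrt T/K)$ whenever $\log_2T\le K\le T^{1/4}$. Up to logarithms, the original SCSG lies at one end of this curve. The lower bound rests on an extension of Carleman's resolvent inequality to triangular matrices with some uncontrolled rows and columns.

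**Key words.** adaptivity, variance reduction, lower bounds, oblivious algorithms, finite-sum optimization

**AMS subject classifications.** 90C15, 90C25, 90C60

## 1. Introduction

The user of a stochastic gradient method rarely knows whether the objective is strongly convex, or when the run will be stopped. One would like a single schedule that is safe on convex problems, fast on well-conditioned ones, and accurate throughout the run.

Classical stochastic gradient descent (SGD) meets these demands only in part. The stepsizes that suit convex and strongly convex problems conflict [4]. Averaging resolves the conflict under additional smoothness, but the accurate points are then not the ones queried [4, 19]. Step decay is nearly optimal for least squares at a prescribed final time. However, Ge et al. [9] give a least-squares problem on which SGD, whatever its stable stepsizes, infinitely often queries points that miss the optimal error by nearly a factor of the condition number.

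Variance reduction [10] offers another resource: evaluating one component at two points cancels much of its noise. Streaming SVRG [8] uses this when the modulus of strong convexity is known. The stochastically controlled stochastic gradient (SCSG) method of Lei and Jordan [13] needs only the smoothness constant. Its batch size is the square of its inner-loop length, so roughly $\sqrt T$ of its first $T$ calls repeat a component. Lei and Jordan leave open the problem of lower bounds for methods that know neither the modulus nor the target accuracy. In particular, their analysis does not say whether this much variance reduction is needed.

Existing lower bounds address other questions. Those of [3, 6, 11] concern unknown distance and noise. Those of Arjevani and Shamir [2] treat oblivious methods by polynomial approximation, with the degree limited by the number of iterations. The interplay of speed and noise amplification has been studied for methods with constant coefficients [21, 23]. We know of no earlier bound on the number of repeated calls that adaptivity requires.

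We prove such a bound for oblivious methods, judged along their whole path, when $n\ge20T^3$. Consider a method whose average error is $O(D/\sqrt T)$ on convex problems and at most $K\kappa D/T$ for every condition number $\kappa$. Given a budget of order $\rho$ repeats, with $T^{1/4}\le\rho\le\sqrt T/\log_2T$, the best possible overhead is
$$K\asymp\sqrt T/\rho .$$
The lower bound allows arbitrary time-varying and random coefficients and unlimited memory. The matching algorithm works for all smooth convex components. We also show that SCSG itself has logarithmic overhead. Within this class, therefore, its square rule cannot be improved by any power of $T$.

Section 2 sets up the model. Section 3 contains the lower bound, and Section 4 the matching algorithm and a discussion. Appendix A treats the original SCSG.

## 2. Notation, Assumptions and Definitions

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$ from a fixed point $\tilde x_0$. Let $x^*$ be a minimizer and put $\Delta(x)=f(x)-f(x^*)$. The assumptions are those of [13].

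- **A1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.
- **A2.** For some $\mu\ge0$ and all $x$, $\Delta(x)\ge\frac\mu2\|x-x^*\|^2$.

Write $\kappa=L/\mu\in[1,\infty]$ and
$$D_x=L\|\tilde x_0-x^*\|^2,\qquad D_H=\frac1{Ln}\sum_i\|\nabla f_i(x^*)\|^2,\qquad D=\max\{D_x,D_H\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

Let $\mathcal B(p,w)=f(p)-f(w)-\langle\nabla f(w),p-w\rangle$. Under A1, co-coercivity [17, Theorem 2.1.5] shows that $w\mapsto w-\eta\nabla f_i(w)$ is nonexpansive for $0\le\eta\le1/L$, and that
$$\frac1n\sum_i\|\nabla f_i(p)-\nabla f_i(w)\|^2\le2L\,\mathcal B(p,w).\tag{2.1}$$

**Definition 2.1.** A method is *oblivious* if its $t$th call evaluates $\nabla f_{i_t}(x_t)$ at
$$x_t=\tilde x_0-\sum_{l<t}h_{tl}\nabla f_{i_l}(x_l).$$
The *schedule*, consisting of the indices $i_t$ and real coefficients $h_{tl}$, is drawn from a law that may depend only on $n$, $L$ and a horizon $T$.

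This is the gradient version of the model in [2], with unlimited memory. It contains SGD with any prescribed stepsizes, batches, momentum and restarts, as well as SVRG and SCSG.

**Definition 2.2.** The *path error* is $\mathcal R_T=\sum_{t\le T}\mathbb E\Delta(x_t)$. Call $t$ is a *repeat* if $i_t=i_l$ for some $l<t$. The expected number of repeats among the first $T$ calls is $\rho_T$.

Thus $\mathcal R_T$ is the regret, and $\mathcal R_T/T$ is the error of a uniformly chosen query. A guarantee for each individual query yields, by summation, a guarantee for $\mathcal R_T$.

## 3. A Lower Bound for Oblivious Methods

### 3.1. Main results

A *scalar quadratic problem* has $d=1$, $\tilde x_0=0$, and $n$ components that satisfy A1 and are polynomials of degree at most two.

**Theorem 3.1.** *Let $\kappa\ge4$, $n\ge4\kappa T^2$, $A>0$ and $V\ge0$. Suppose an oblivious method satisfies*

1. *$\mathcal R_T\le AD_x$ on every scalar quadratic problem with $D_H=0$;*
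2. *$\mathcal R_T\le VD_H$ on every scalar quadratic problem with $D_x=0$ that satisfies A2 with $\mu=L/\kappa$.*

*Then*
$$V+\kappa+\rho_T\ge c\sqrt{\kappa T/A}.$$

**Corollary 3.2.** *Let $n\ge20T^3$, $A>0$ and $K\ge1$. If an oblivious method satisfies $\mathcal R_T\le D\min\{A,K\kappa\}$ on every scalar quadratic problem obeying A2, then*
$$K(K+\rho_T)\ge c\,T/A.$$

### 3.2. Two key ideas: noise limits degree, and rare curvature dilutes repeats

On a quadratic, the queries are polynomials in the curvature. Their degree can be of order $T$, which is too large for the usual approximation argument. We show that a method with a small response to noise behaves like a polynomial of much lower degree. The effective degree is the squared Frobenius norm of that response plus the number of calls whose noise can be cancelled (Lemma 3.4).

To limit the second number, we place all curvature on a fraction of order $1/\kappa$ of the components. Rare curvature is a familiar device in sample-complexity bounds; see, for example, [22]. Here it ensures that only about $\rho_T/\kappa$ repeats detect any curvature. The effective degree is then $O(1+V/\kappa+\rho_T/\kappa)$, while the first hypothesis of Theorem 3.1 requires degree of order $\sqrt{T/(\kappa A)}$.

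### 3.3. Proofs

#### 3.3.1. Lemmas

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of a square matrix, padded with zeros. Put $\pi_\ell(X)=\prod_{i\le\ell}\sigma_i(X)$, with $\pi_0=1$. This is the operator norm of $\wedge^\ell X$, the matrix of $\ell\times\ell$ minors, so $\pi_\ell(XY)\le\pi_\ell(X)\pi_\ell(Y)$.

The case $\ell=1$ of the first lemma is Carleman's inequality [7, Section XI.6].

**Lemma 3.3.** *If $X$ is strictly lower triangular, then $\pi_\ell((I+X)^{-1})\le\exp\{(\ell+\|X\|_F^2)/2\}$.*

*Proof.* Let $X$ have order $p\ge\ell$. The singular values $\sigma_i$ of $I+X$ have product one, and $\sum_i\sigma_i^2=p+\|X\|_F^2$. Hence
$$\pi_\ell((I+X)^{-1})^2=\prod_{i\le p-\ell}\sigma_i^2\le\exp\sum_{i\le p-\ell}(\sigma_i^2-1)\le e^{\ell+\|X\|_F^2}.\qquad\square$$

The second lemma is the main tool. It assumes nothing about $r$ of the rows and columns of the resolvent.

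**Lemma 3.4.** *Let $G$ be strictly lower triangular, with its indices partitioned into $U$ and $S$, where $|S|=r$. Let $R(z)$ be the principal submatrix of $(I+zG)^{-1}$ on $U$, and put*
$$k=2\int_{1/2}^1\|R(s)-I\|_F^2\,ds.$$
*Then $\|R(z)\|\le e^{C(1+k+r)}$ for all complex $z$ with $|z|\le1$.*

*Proof.* The Schur complement formula gives $R(z)^{-1}=I+zP(z)$, where
$$P(z)=G_{UU}-zG_{US}(I+zG_{SS})^{-1}G_{SU}.$$
Since $R(z)$ is unit lower triangular, $P(z)$ and $M(z):=I-R(z)$ are strictly lower triangular. The closed set
$$E=\{s\in[1/2,1]:\|M(s)\|_F^2\le2k\}$$
has measure at least $1/4$. Fix $\nu\in E$ and define $F(z)=R(\nu)(P(z)-P(\nu))$.

*Structure of $F$.* Put $X=R(\nu)G_{US}$ and $Y=G_{SU}$. The range of $F(z)$ lies in that of $X$, so its rank is at most $r$. Moreover,
$$F(z)=F(0)-zX(I+zG_{SS})^{-1}Y.$$
As $\det(I+zG_{SS})=1$, the minor of $F(z)$ with rows $\mathcal I$ and columns $\mathcal J$ equals
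$$\det\begin{pmatrix}I+zG_{SS}&zY_{S\mathcal J}\\X_{\mathcal IS}&F(0)_{\mathcal{IJ}}\end{pmatrix}.$$
Only $r$ rows involve $z$. Thus every $\wedge^\ell F(z)$ is a polynomial of degree at most $r$.

*Size of $F$ on $E$.* For $s\in E$ we have $F(s)=QR(s)^{-1}$, where
$$Q=\frac{M(s)}s-\frac{M(\nu)}\nu+\Big(\frac1\nu-\frac1s\Big)M(\nu)M(s).$$
The nuclear norm of $M(\nu)M(s)$ is at most $2k$. Therefore $\sum_{i\le\ell}\sigma_i(Q)\le4\sqrt{2\ell k}+2k$. Using $\sigma\le e^\sigma$ for $Q$ and Lemma 3.3 for $R(s)^{-1}$, we obtain
$$\pi_\ell(F(s))\le e^{C(k+r)},\qquad\ell\le r.\tag{3.1}$$

*Extension to the disc.* If $r=0$, then $F=0$. Otherwise $E$ contains $r+1$ points whose consecutive gaps are at least $1/(4r)$. On $|z|\le1$, the moduli of their Lagrange basis polynomials sum to at most
$$\sum_{i=0}^r\frac{(8r)^r}{i!\,(r-i)!}\le(16e)^r.$$
Interpolating $\wedge^\ell F$ extends (3.1) to the whole disc, with a larger $C$.

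*Inversion.* We have
$$R(\nu)R(z)^{-1}=I+(z/\nu-1)M(\nu)+zF(z)=(I+X_1)(I+X_2),$$
where $X_1=(z/\nu-1)M(\nu)$ and $X_2=z(I+X_1)^{-1}F(z)$. Both are strictly lower triangular, and $\|X_1\|_F^2\le18k$. The matrix $X_2$ has rank at most $r$. By Lemma 3.3 and the extended (3.1), $\pi_\ell(X_2)\le e^{C(k+r)}$ for $\ell\le r$. Since $\det(I+X_2)=1$,
$$\|(I+X_2)^{-1}\|=\prod_{i<|U|}\sigma_i(I+X_2)\le\prod_{i\le r}(1+\sigma_i(X_2))\le2^r\max_{0\le\ell\le r}\pi_\ell(X_2).$$
Finally, $R(z)=(I+X_2)^{-1}(I+X_1)^{-1}R(\nu)$. Lemma 3.3 bounds the middle factor, and $\|R(\nu)\|\le1+\sqrt{2k}$. $\square$

The third lemma is a Bernstein-type inequality for random polynomials. It follows from the two-constants theorem [20].

**Lemma 3.5.** *Let $\psi$ be a random polynomial with $\psi(0)=0$ and a deterministic derivative $\psi'(0)=b>0$. Suppose $\mathbb E|\psi(x)|^2\le1$ on $[-1,1]$. Suppose also that $|\psi|\le e^\Lambda$ on the closed unit disc, where $\Lambda\ge1$ is integrable. Then $b\le C\,\mathbb E\Lambda$.*

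*Proof.* The function $u(w)=\mathbb E\log(1+|\psi(w)|^2)-\log2$ is continuous by dominated convergence and subharmonic by Fubini's theorem. It is at most $2\mathbb E\Lambda$ on the disc and, by Jensen's inequality, nonpositive on $[-1,1]$. In either half-disc, the harmonic measure of the arc is
$$\frac2\pi\Big|\arg\frac{1+w}{1-w}\Big|\le\frac4\pi|w|.$$
The maximum principle gives $u(w)\le3|w|\,\mathbb E\Lambda$.

By Jensen's formula, the mean of $\log|\psi|^2$ on $|w|=\tau$ is at least $\log(\tau^2b^2)$. Hence $\log(\tau^2b^2)\le\log2+3\tau\,\mathbb E\Lambda$. Take $\tau=1/\mathbb E\Lambda$. $\square$

#### 3.3.2. Proof of Theorem 3.1

*The problems.* Choose $q\in[2/\kappa,3/\kappa]$ so that $(1-q)n$ is an even integer. Give each component a type $(\chi,\zeta)$. There are $qn$ *curved* components of type $(1,0)$, and $(1-q)n/2$ *flat* components of each type $(0,\pm1)$. For $s\in(0,1]$, put $\mu_s=2Ls/\kappa$ and consider
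$$\text{(I)}\quad f_i(x)=\frac{\mu_s\chi_i}{2q}(x+1)^2,\qquad\qquad\text{(II)}\quad f_i(x)=\frac{\mu_s\chi_i}{2q}x^2+L\zeta_ix.$$
Both satisfy A1, and in both $\Delta(x)=\frac{\mu_s}2(x-x^*)^2$. Problem (I) has $D_x=L$ and $D_H=0$. Problem (II) has $D_x=0$ and $D_H=(1-q)L$, and hypothesis 2 covers it when $s\ge1/2$.

Assign the types by a uniform random permutation, independent of the schedule. Each type occurs at least $n/(2\kappa)\ge2T^2$ times. Given the schedule, any pattern of types on the queried components is therefore at least $(1-\frac1{2T})^T\ge\frac12$ times as likely as it would be with independent types. From now on, $\mathbb E$ refers to independent types, with $\Delta$ given by the formula above. Under this law, $\sum_t\mathbb E\Delta(x_t)$ is at most twice the bound in the relevant hypothesis.

*Reduction to a matrix.* Call a time $l\le T$ *single* if its index occurs only once among the first $T$ calls. Let $\mathcal F$ be generated by the schedule and the types of the components queried more than once. Let $S$ be the set of non-single times whose component is curved, and put $r=|S|$. There are at most twice as many non-single times as repeats, so
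$$\mathbb Er\le2q\rho_T\le6\rho_T/\kappa.\tag{3.2}$$

Set $\omega_l=1$ for single times, $\omega_l=1/q$ for $l\in S$, and $\omega_l=0$ otherwise. Define the strictly lower triangular matrix
$$G_{tl}=(2L/\kappa)\,h_{tl}\,\omega_l.$$
It is $\mathcal F$-measurable and does not depend on $s$.

Given $\mathcal F$, the type used at a single time $l$ is independent of $x_l$. In problem (I), the vector $\bar x=(\mathbb E[x_t+1\mid\mathcal F])_{t\le T}$ therefore solves $\bar x=\mathbf 1-sG\bar x$. Put $p(z)=(I+zG)^{-1}\mathbf 1/\sqrt{2\kappa A}$. Jensen's inequality and hypothesis 1 give $\frac{\mu_s}2\mathbb E\|\bar x\|^2\le2AL$, that is,
$$s\,\mathbb E\|p(s)\|^2\le1,\qquad0<s\le1.\tag{3.3}$$

In problem (II), fix a single time $l$ and let $v_l=(\mathbb E[x_t\zeta_{i_l}\mid\mathcal F])_{t\le T}$. Multiply the recursion by $\zeta_{i_l}$ and take conditional expectations. At any other single time $t$, $\chi_{i_t}$ is conditionally independent of $(x_t,\zeta_{i_l})$. At time $l$, both $\chi_{i_l}\zeta_{i_l}$ and $(v_l)_l$ vanish. With $\mathbf e_l$ the $l$th coordinate vector, it follows that
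$$v_l=-sGv_l-\tfrac12\kappa(1-q)G\mathbf e_l.$$
The variables $\zeta_{i_l}$ at single times are conditionally orthogonal, each with second moment $1-q$. Bessel's inequality yields
$$\sum_t\mathbb E[x_t^2\mid\mathcal F]\ge\frac{\kappa^2(1-q)}{4s^2}Z(s),\qquad Z(s):=\sum_{l\notin S}\big\|\big((I+sG)^{-1}-I\big)\mathbf e_l\big\|^2.$$
Here the flat non-single times add nothing to $Z(s)$, because their columns of $G$ are zero. Hypothesis 2 now gives
$$\mathbb EZ(s)\le8V/\kappa,\qquad1/2\le s\le1.\tag{3.4}$$

*Application of the lemmas.* Add a first and a last index to $G$:
$$\widehat G=\begin{pmatrix}0&0&0\\\mathbf 1/\sqrt{2\kappa A}&G&0\\0&\mathbf 1^\top/\sqrt T&0\end{pmatrix}.$$
With $\phi(z)=\mathbf 1^\top p(z)/\sqrt T$,
$$(I+z\widehat G)^{-1}=\begin{pmatrix}1&0&0\\-zp(z)&(I+zG)^{-1}&0\\z^2\phi(z)&-z\mathbf 1^\top(I+zG)^{-1}/\sqrt T&1\end{pmatrix}.$$
Apply Lemma 3.4 to $\widehat G$ and $S$. Reading off the blocks, for $1/2\le s\le1$,
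$$\|R(s)-I\|_F^2\le3Z(s)+2+2s^2\|p(s)\|^2.$$
By (3.3) and (3.4), $\mathbb Ek\le24V/\kappa+4$.

The corner entry of $R(z)$ shows that $|\phi|\le e^\Lambda$ on the unit circle, and hence on the disc, where $\Lambda=C(1+k+r)$. Since $|\phi|\le\|p\|$, (3.3) shows that $\psi(w)=w\phi(w^2)$ satisfies Lemma 3.5 with $b=\sqrt{T/(2\kappa A)}$. Together with (3.2), this gives
$$\sqrt{\frac T{2\kappa A}}\le C\Big(1+\frac V\kappa+\frac{\rho_T}\kappa\Big).$$
Multiplying by $\kappa$ completes the proof. $\square$

#### 3.3.3. Proof of Corollary 3.2

Apply Theorem 3.1 with $\kappa=4+\rho_T/K\le5T$ and $V=K\kappa$. Since $V+\kappa+\rho_T\le3K\kappa$, we obtain $K^2\kappa\ge cT/A$. The left side equals $K(4K+\rho_T)$. $\square$

## 4. SCSG with Outer Momentum

The matching method wraps momentum around short SCSG runs. Outer acceleration of this kind appears in Catalyst [15] and, for geometrically stopped SVRG, in Katyusha X [1]. Absorbing gradient variance in a Bregman divergence is familiar from accelerated variance reduction [12]. The additional task here is to control the queried points under A2 without knowing $\mu$.

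**Subroutine $\mathcal S(y,a)$**, with start $y$, anchor $a$ and parameters $(\eta,m,B)$.

1. Let $\hat g$ be the average of $\nabla f_i(a)$ over $B$ independent uniform indices.
2. Independently draw $M\ge1$ with $\mathbb P(M>l)=(1-1/m)^l$.
3. Set $w_0=y$. For $l=0,\dots,M-1$, draw a uniform index $i$ and set
$$\nu_l=\nabla f_i(w_l)-\nabla f_i(a)+\hat g,\qquad w_{l+1}=w_l-\eta\nu_l.$$
4. Return $w_M$.

**Algorithm 1.** The input is a nondecreasing sequence of powers of two with $1\le K_j\le2^j$. Epoch $j=1,2,\dots$ uses
$$\eta=\frac1{32L},\qquad m=\frac{4^j}{K_j^2},\qquad B=K_j^3m^2=\frac{16^j}{K_j},\qquad\theta=\frac1{2K_j}.$$

1. Set $a_0=\tilde x_{j-1}$ and $z_0=\mathcal S(\tilde x_0,a_0)$.
2. For $k=1,\dots,32K_j$, set
$$y_k=(1-\theta)a_{k-1}+\theta z_{k-1},\qquad a_k=\mathcal S(y_k,a_{k-1}),\qquad z_k=z_{k-1}+\frac{a_k-y_k}{2\theta}.$$
3. Let $\tilde x_j$ be the average of $a_1,\dots,a_{32K_j}$.

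The method is oblivious. For $K_j=1$, its batch rule is the rule $B=m^2$ of SCSG. Computing $z_0$ afresh from $\tilde x_0$ prevents noise from accumulating across epochs.

### 4.1. One-run analysis

Fix $y$ and $a$. Let $w^+=\mathcal S(y,a)$, $\lambda=1/(\eta m)$ and $e=\hat g-\nabla f(a)$, and define
$$\Psi(u)=\frac\lambda2\big(\|y-u\|^2-\mathbb E\|w^+-u\|^2\big).$$
By (2.1),
$$\mathbb E\|e\|^2\le2L\big(D_H+2\Delta(a)\big)/B.\tag{4.1}$$

**Theorem 4.1.** *Assume A1, $\eta L\le1/4$ and $0\le\theta\le1/2$. Then*
$$\mathbb E\Delta(w^+)\le(1-\theta)\Delta(a)+\Psi\big((1-\theta)a+\theta x^*\big)+\mathbb E\|e\|^2/\lambda,\tag{4.2}$$
$$\mathbb E\Delta(w^+)\le4\eta L\,\Delta(a)+\Psi(x^*)+\mathbb E\|e\|^2/\lambda.\tag{4.3}$$
*If A2 holds with $\mu>0$, then also*
$$\mathbb E\Delta(w^+)\le8\eta L\,\Delta(a)+2\Psi(x^*)+4\,\mathbb E\|e\|^2/\mu.\tag{4.4}$$

### 4.2. Multi-epoch analysis

**Theorem 4.2.** *Under A1 and A2, Algorithm 1 satisfies, for every $n$ and $j\ge1$,*
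$$\mathbb E\Delta(\tilde x_j)\le CD\,16^{-j}\min\{4^j,\kappa K_j\}.$$
*The expected sum of $\Delta$ over all calls in epoch $j$ is at most $CD\min\{4^j,\kappa K_j\}$.*

### 4.3. Complexity analysis

**Theorem 4.3.** *Assume A1 and A2, and let $T\ge2$.*

*(a) If $\log_2T\le K\le T^{1/4}$, some sequence $(K_j)$ depending only on $T$ and $K$ gives*
$$\mathcal R_T\le CD\min\{\sqrt T,K\kappa\},\qquad\rho_T\le C\sqrt T/K+T^2/n.$$

*(b) If $0<\beta\le1/4$, the choice $K_j=2^{\lfloor4\beta j\rfloor}$ gives, for all $T$ simultaneously,*
$$\mathcal R_T\le C_\beta D\min\{\sqrt T,\kappa T^\beta\},\qquad\rho_T\le CT^{1/2-\beta}+T^2/n,$$
*where $C_\beta$ depends only on $\beta$. For $\beta=0$ the same holds with $\kappa\log T$ in place of $\kappa T^\beta$.*

The original method reaches the endpoint $\beta=0$ up to a logarithm.

**Proposition 4.4.** *Run Algorithm 1 of [13] with mini-batch size one, $\eta=1/(128L)$, $m_j=16\cdot2^j$ and $B_j=\min\{m_j^2,n\}$. Under A1 and A2, for $T\ge4$ and $n\ge20T^3$,*
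$$\mathcal R_T\le CD\min\{\sqrt T,\kappa\}\log T,\qquad\rho_T\le C\sqrt T.$$

### 4.4. Discussion

#### 4.4.1. Optimality

Let $n\ge20T^3$. For $A=O(\sqrt T)$ and a budget $\rho\ge T^{1/4}$, Corollary 3.2 forces $K=\Omega(\sqrt T/\rho)$. Theorem 4.3(a) matches this for $\rho\le\sqrt T/\log_2T$, up to absolute constants in both error bounds and in the budget. For $0<\beta<1/4$, part (b) matches it without a horizon. That version is $\epsilon$-independent and almost universal in the sense of [13]: it needs neither a target accuracy nor any parameter other than $L$.

By Corollary 3.2, every oblivious method with the path error of Proposition 4.4 makes $\Omega(\sqrt T/\log^2T)$ repeats. No prescribed momentum or stepsizes can therefore save a power of $T$ in the variance reduction of SCSG while preserving that guarantee.

#### 4.4.2. Scope

The lower bound uses both obliviousness and the path criterion. In related settings, dropping either permits adaptivity without repeats. Data-dependent online methods adapt to curvature when gradients and domain are bounded [16]. Step decay is nearly optimal for least squares when only the final point counts [9].

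The matching statement concerns a single overhead $K$ valid for all $\kappa$. For one fixed $\kappa$ well below $\rho_T^2/\sqrt T$, we have not determined the best path error.

### 4.5. Proofs

#### 4.5.1. Proof of Theorem 4.1

Extend the inner sequence to all $l\ge0$, independently of $M$. Nonexpansiveness gives $\|w_l-a\|\le\|y-a\|+l\eta\|\hat g\|$, so all expectations and series below converge.

Write $w=w_{M-1}$ and $\nu=\nu_{M-1}$. Since $\mathbb P(M-1=l)=\mathbb P(M>l)/m$, every polynomially bounded sequence $(\alpha_l)$ satisfies
$$\mathbb E(\alpha_{M-1}-\alpha_M)=(\alpha_0-\mathbb E\alpha_M)/m.$$
This is the geometrization identity of [13, 14]. Taking $\alpha_l=\mathbb E\|w_l-u\|^2$ gives
$$\mathbb E\langle\nabla f(w)+e,w-u\rangle=\Psi(u)+\tfrac\eta2\mathbb E\|\nu\|^2.$$

Let $\delta=\nu-\nabla f(w)$. Smoothness and $\langle\delta,\nu\rangle\le\|\delta\|^2+\|\nu\|^2/4$ give
$$f(w^+)\le f(w)-\tfrac\eta2\|\nu\|^2+\eta\|\delta\|^2.$$
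Also $\mathbb E\|\delta\|^2\le\mathbb E\|e\|^2+\Sigma$, where $\Sigma=\mathbb E\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(a)\|^2$. Hence
$$\mathbb E\big[f(w^+)-f(w)+\langle\nabla f(w),w-u\rangle\big]\le\Psi(u)+\eta\Sigma+\eta\mathbb E\|e\|^2-\mathbb E\langle e,w-u\rangle.\tag{4.5}$$

To bound the last term we use a coupling that appears in [13]. Let $w_l'$ use the same inner indices, with $\nabla f(a)$ in place of $\hat g$. It is independent of $e$, and $\|w_l-w_l'\|\le l\eta\|e\|$. Since $\mathbb Ee=0$,
$$|\mathbb E\langle e,w-u\rangle|\le\eta(m-1)\mathbb E\|e\|^2.$$
The last two terms of (4.5) thus sum to at most $\mathbb E\|e\|^2/\lambda$.

For $u=(1-\theta)a+\theta x^*$, the left side of (4.5) equals
$$\mathbb E\Delta(w^+)-(1-\theta)\Delta(a)+(1-\theta)\mathbb E\mathcal B(a,w)+\theta\,\mathbb E\mathcal B(x^*,w).$$
By (2.1), $\eta\Sigma\le\frac12\mathbb E\mathcal B(a,w)$, which proves (4.2).

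For $u=x^*$, the left side equals $\mathbb E\Delta(w^+)+\mathbb E\mathcal B(x^*,w)$. Splitting the gradient difference at $x^*$ gives $\eta\Sigma\le\mathbb E\mathcal B(x^*,w)+4\eta L\Delta(a)$, which proves (4.3).

Finally, $\mathbb E\langle e,w_0-x^*\rangle=0$, and $\mathbb P(M-1=l)=(1-1/m)\mathbb P(M=l)$ for $l\ge1$. Under A2, therefore,
$$|\mathbb E\langle e,w-x^*\rangle|\le|\mathbb E\langle e,w^+-x^*\rangle|\le\mathbb E\|e\|^2/\mu+\tfrac12\mathbb E\Delta(w^+).$$
Using this in place of the coupling bound, together with $\eta\le1/\mu$, proves (4.4). $\square$

#### 4.5.2. Proof of Theorem 4.2

Fix an epoch and write $K=K_j$, $J=32K$ and $N=4^j=K^2m$. Then $B=KmN$ and $\lambda=32L/m$. Define
$$d_k=\mathbb E\Delta(a_k),\quad r_k=\mathbb E\|z_k-x^*\|^2,\quad g_k=y_k-a_k,\quad S=\sum_{k=1}^Jd_k,\quad W=\sum_{k=1}^J\mathbb E\|g_k\|^2.$$
Let $\delta_j=\mathbb E\Delta(\tilde x_j)$. Then $d_0=\delta_{j-1}$, $\delta_j\le S/J$ and $\delta_0\le D/2$. We apply Theorem 4.1 conditionally on the past.

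*The convex bound.* By (4.1), a run anchored at $a_k$ has
$$\mathbb E\|e\|^2/\lambda\le D_H/(16KN)+\theta d_k/4.$$
For $u=(1-\theta)a_{k-1}+\theta x^*$ we have $y_k-u=\theta(z_{k-1}-x^*)$. Expanding squares gives
$$\|y_k-u\|^2-\|a_k-u\|^2=2\theta^2\big(\|z_{k-1}-x^*\|^2-\|z_k-x^*\|^2\big)-\tfrac12\|g_k\|^2.$$
Thus (4.2) reads
$$d_k+\frac\lambda4\mathbb E\|g_k\|^2\le\Big(1-\frac{3\theta}4\Big)d_{k-1}+\lambda\theta^2(r_{k-1}-r_k)+\frac{D_H}{16KN}.\tag{4.6}$$
Applying (4.3) to the run that produces $z_0$ gives
$$\mathbb E\Delta(z_0)+\frac\lambda2r_0\le\frac{d_0}4+\frac{16D_x}m+\frac{D_H}{16KN}.\tag{4.7}$$
In particular, $\lambda\theta^2r_0\le d_0/8+9D/N$. Summing (4.6) yields
$$\frac{3S}{8K}+\frac{\lambda W}4\le\frac98d_0+\frac{11D}N.$$
Hence $4^j\delta_j\le\frac38\,4^{j-1}\delta_{j-1}+\frac{11}{12}D$, and induction gives $\delta_j\le2D/4^j$. Substituting back,
$$d_0\le CD/N,\qquad S\le CKD/N,\qquad\lambda W\le CD/N.\tag{4.8}$$
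Since $K\le N$, all $d_k$ are at most $CD$. Every run therefore has $\mathbb E\|e\|^2\le CLD/B$.

*The bound for $\mu>0$.* Put $\Xi=K\kappa D/B$, so that $(\lambda/\mu)D/N=32\,\Xi$. By A2,
$$\lambda\big(\|y_k-x^*\|^2-\|a_k-x^*\|^2\big)\le\tfrac14\Delta(a_k)+(1+8\lambda/\mu)\lambda\|g_k\|^2.$$
Insert this into (4.4), sum over $k$, and bound $\lambda^2W/\mu$ by (4.8). The result is
$$S\le\tfrac12d_0+2\lambda W+C\Xi.\tag{4.9}$$
We claim that
$$S\le d_0+C\Xi.\tag{4.10}$$
If $\lambda/\mu\ge1/136$, then $\lambda W\le136\lambda^2W/\mu\le C\Xi$, and the claim follows.

Otherwise, let $v_k=\theta(z_k-x^*)$ and $b_k=(a_k-x^*)-(1-\theta)(a_{k-1}-x^*)$. Then $g_k=v_{k-1}-b_k$ and $2v_k=v_{k-1}+b_k$, so
$$\|g_k\|^2+4\|v_k\|^2=2\|v_{k-1}\|^2+2\|b_k\|^2.$$
Summing and using A2 gives $\mu W\le\mathbb E\Delta(z_0)/K^2+16(S+d_0)$. By (4.4), $\mathbb E\Delta(z_0)\le d_0/4+32D_x/m+C\Xi$. Consequently,
$$2\lambda W\le\frac{2\lambda}\mu\Big(17(S+d_0)+\frac{32D}N+C\Xi\Big)\le\frac{S+d_0}4+C\Xi.$$
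With (4.9), this proves (4.10).

Write $B_j=16^j/K_j$ and $B_0=1$. Since $(K_j)$ is nondecreasing, $B_j\le16B_{j-1}$. Dividing (4.10) by $J$ gives
$$B_j\delta_j\le\tfrac12B_{j-1}\delta_{j-1}+C\kappa D.$$
Hence $\delta_j\le C\kappa D/B_j$, which completes the first assertion. Combining this with (4.8) and (4.10),
$$B(S+d_0)\le CD\min\{N,K\kappa\}.\tag{4.11}$$

*The queried points.* A run makes $B+m\le2B$ calls at its anchor in expectation. Its other calls contribute
$$\mathbb E\sum_{l<M}\Delta(w_l)=\mathbb E\Delta(y)+(m-1)\mathbb E\Delta(w^+).$$
For the run producing $z_0$, this is at most $CD$ by (4.7) and (4.8). For the other runs, smoothness gives $\Delta(y_k)\le2\Delta(a_k)+L\|g_k\|^2$, and (4.8) gives $LW\le CD$. The total for the epoch is at most $CB(S+d_0)+CD$, and (4.11) finishes the proof. $\square$

#### 4.5.3. Proof of Theorem 4.3

Let $j_T=\lceil\log_{16}T\rceil$. Epoch $j$ makes at least $16^j$ calls, so the first $T$ calls lie in epochs $j\le j_T$. Each inner step makes one deliberate repeat, and epoch $j$ has $(32K_j+1)4^j/K_j^2$ inner steps in expectation. Among the first $T$ calls, a freshly drawn index matches an earlier one with probability at most $T/n$. By Theorem 4.2,
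$$\mathcal R_T\le CD\min\Big\{\sqrt T,\ \kappa\sum_{j\le j_T}K_j\Big\},\qquad\rho_T\le33\sum_{j\le j_T}\frac{4^j}{K_j}+\frac{T^2}n.$$
For (a), let $K_j$ be the largest power of two not exceeding $\max\{1,K2^{j-j_T}\}$. This is admissible because $K\le2^{j_T}$. The two sums are at most $j_T+2K\le CK$ and $C\sqrt T/K$, respectively. Part (b) follows by summing geometric series. $\square$

## 5. Conclusions

For oblivious methods judged along their path on very large finite sums, adaptivity requires a definite amount of variance reduction. If the convex rate $D/\sqrt T$ is to be kept, the overhead $K$ and the number of repeats $\rho$ must satisfy $K(K+\rho)\gtrsim\sqrt T$. The batch rule $B=K^3m^2$ attains this bound for $\log_2T\le K\le T^{1/4}$, and the square rule of SCSG is its endpoint.

Two questions remain. One is the best path error for a single small condition number when the budget exceeds $\sqrt\kappa\,T^{1/4}$. The other is the form of the trade-off when $T$ is comparable to $n$.

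## Appendix A. Proof of Proposition 4.4

Let $j_T$ be the first $j\ge1$ with $m_j^2\ge T$. The first $T$ calls lie in epochs $j\le j_T$, and in these epochs $B_j=m_j^2<n$. Counting repeats as in Section 4.5.3 gives $\rho_T\le C\sqrt T$.

Write $\delta_j=\mathbb E\Delta(\tilde x_j)$. We use Theorem 4.2 of [13] with $\alpha=2$, $\xi=1/2$, $b=1$, $m_0=16$ and $B_0=256$. For $\eta L\le1/32$ it gives
$$\delta_j\le2^{-j}\Big(\frac{D_x}{2\eta L}+2\eta L\,jD_H\Big).$$
For our stepsize, this means
$$\delta_j\le C(j+1)2^{-j}D.\tag{A.1}$$

An SCSG epoch is $\mathcal S(\tilde x_{j-1},\tilde x_{j-1})$ with $m=m_j+1$, stopped one step early at $w_{M-1}$. Its batch is drawn without replacement. This keeps $e$ centered and does not increase its variance [5, 18], so (4.1) and Theorem 4.1 still apply. The calls of epoch $j$ contribute at most $(B_j+m_j)\delta_{j-1}+(m_j+1)\delta_j$ to the path error. Hence
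$$\mathcal R_T\le C\sum_{j=0}^{j_T}4^j\delta_j,$$
which is at most $CD\sqrt T\log T$ by (A.1).

Now let $\mu>0$. By (A.1) and (4.1), epoch $j$ has $\mathbb E\|e\|^2\le CLD4^{-j}$. Since $\delta_j\le\delta_{j-1}/m+\mathbb E\Delta(w_M)$, inequality (4.4) and A2 yield
$$\delta_j\le\Big(\frac1{16}+\frac{257\kappa}{m_j}\Big)\delta_{j-1}+C\kappa D4^{-j}.$$
By (A.1), the terms $4^j\delta_j$ with $j\le j_T$ and $2^j<257\kappa$ sum to at most $C\kappa D\log T$. Every later term satisfies $4^j\delta_j\le\frac12\,4^{j-1}\delta_{j-1}+C\kappa D$. Summing over $j\le j_T$ gives $\mathcal R_T\le C\kappa D\log T$. $\square$
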